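# Minimum Variance Estimation and Kalman Smoothing with Log-Concave Noise: An Equivalent Gaussian Model and Near-Optimal PLQ Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model with Gaussian noise has an explicit minimum variance estimator and an explicit error covariance. We recover both, up to logarithmic factors, for every linear model whose noise components are independent and log-concave. The matrix is arbitrary, and the densities may have kinks, jumps, one-sided supports and infinite Fisher information.

We replace each noise component by a Gaussian whose variance solves a fixed point equation. Let $\Sigma_*$ be the error covariance of this Gaussian model, and $d$ the number of unknowns. The minimum error covariance of the original model lies between $\Sigma_*/(C\log 2d)$ and $C\Sigma_*$ in the semidefinite order, where $C$ is universal. Both bounds are sharp up to constants.

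We then construct a convex piecewise linear quadratic (PLQ) estimator with error covariance at most $C\log(2n)\Sigma_*$, where $n$ is the number of noise components. It is nearly optimal for all linear functionals at once, whereas the maximum a posteriori and best linear estimators can each lose a factor of order $n$. For state space models, $O(\log\log n)$ Gaussian smoothing passes determine the equivalent model up to a constant factor.

## 1. Introduction

Our starting point is the regression model

$$\mu=Gx+w,\qquad z=Hx+v, \tag{1.1}$$

where $x\in\mathbb R^d$ is unknown, $G$ is invertible, $\mu$ is known and $z$ is observed. Linear state space models are a special case. Aravkin, Burke and Pillonetto (2013), cited below as ABP, build the noises $w=Q^{1/2}e^w$ and $v=R^{1/2}e^v$ from independent scalar components with nonsmooth log-concave densities. Multiplying by $Q^{-1/2}$ and $R^{-1/2}$ and stacking gives

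$$y=Ax+e. \tag{1.2}$$

Throughout, $A$ is any $n\times d$ matrix of rank $d$ with nonzero rows $a_i^T$, and $e_1,\dots,e_n$ are independent with known log-concave densities.

With Gaussian noise, one least squares problem yields the maximum a posteriori (MAP) estimate, the minimum variance estimate and the error covariance. ABP showed that MAP estimation remains tractable for PLQ densities. This leaves two statistical questions. How accurately can $x$ be estimated, and does a PLQ problem achieve that accuracy?

The usual candidates do not settle them. MAP estimates can be poor even when the model is correct (Lassas and Siltanen, 2004; Gribonval et al., 2012). The Cramér–Rao bound shows that the best linear estimate loses at most the largest product of variance and Fisher information among the $e_i$. This is adequate for a fixed regular density. However, the product is unbounded over the Vapnik family, and it is infinite for uniform or exponential noise.

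We answer both questions using a scalar function $\mathcal I_i(t)$, the information in $e_i$ at resolution $t$. The resolution relevant to row $i$ is the accuracy with which the whole model determines $a_i^Tx$. This leads to the system

$$\Sigma_*=\Big(\sum_{i=1}^n\mathcal I_i(\tau_i)\,a_ia_i^T\Big)^{-1},\qquad \tau_i^2=a_i^T\Sigma_*a_i. \tag{1.3}$$

Write $\Sigma_{\rm mv}$ for the minimum error covariance and $\Sigma_{\rm plq}$ for the error covariance of our PLQ estimator. We prove that

$$\frac{\Sigma_*}{C\log 2d}\preceq\Sigma_{\rm mv}\preceq C\,\Sigma_*,\qquad \Sigma_{\rm plq}\preceq C\log(2n)\,\Sigma_*. \tag{1.4}$$

Since these are matrix inequalities, they apply to each state of a time series and to every quadratic loss.

Nonregular estimation has a detailed asymptotic theory in fixed dimension (Ibragimov and Has'minskii, 1981; Smith, 1994; Chernozhukov and Hong, 2004). Finite sample results for uniform noise, with upper bounds for random designs, are due to Powell and Whitehouse (2016) and Yi and Neykov (2024).

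Three lines of work are closest to (1.3). For Gaussian designs in the proportional limit, Bean et al. (2013) found that the optimal convex M-estimator is governed by the equation $\tau^2I(\tau)=d/n$, where $I(\tau)$ is the Fisher information of the noise smoothed at scale $\tau$. System (1.3) is a row-by-row analogue of that equation. Gupta et al. (2022) used smoothed Fisher information for finite sample estimation of a location parameter. Finally, when $\mathcal I_i(t)=1/t$, system (1.3) defines the $\ell_1$ weights of Lewis (1978), and our iteration for solving it follows Cohen and Peng (2015). We know of no earlier bounds like (1.4) for arbitrary matrices and arbitrary log-concave components.

Section 2 defines the functions $\mathcal I_i$. Section 3 constructs the Gaussian model and states the covariance bounds, and Section 4 constructs the PLQ estimator. Section 5 gives examples, including one that establishes sharpness. Section 6 treats Kalman smoothing, and Section 7 concludes. The main proofs are in Section 8.

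## 2. Local Scale and Information

### 2.1 Preliminaries

- (Constants) $C$ denotes a positive universal constant that may change from line to line. We write $a\asymp b$ if $a/C\le b\le Ca$.
- (Norms and projections) $|\cdot|$ is the Euclidean norm, $A^+=(A^TA)^{-1}A^T$, and $\Pi=I-AA^+$.
- (Equivariance) An estimator $T$ is equivariant if $T(y+Ah)=T(y)+h$. Its error is then $T(e)$, which equals $A^+e$ plus a function of $\Pi e$.
- (Minimum error covariance) The least value of $\mathbb E[T(e)T(e)^T]$ over equivariant $T$ is

$$\Sigma_{\rm mv}=\mathbb E\,\mathrm{Cov}(A^+e\mid\Pi e). \tag{2.1}$$

Equivariance is no restriction in model (1.1). Each coset of the range of $A$ contains exactly one vector with first block $Q^{-1/2}\mu$, so every function of $z$ extends to an equivariant estimator. Thus $\Sigma_{\rm mv}=\mathbb E\,\mathrm{Cov}(x\mid z)$ is the error covariance of the conditional mean. If instead $x$ is a deterministic parameter, (2.1) is the risk of Pitman's estimator, which is minimax for quadratic loss (Kiefer, 1957).

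### 2.2 Information at finite resolution

In this subsection $e$ is a scalar with log-concave density $p$, distribution function $F$ and median $m$.

**Definition 1.** The *local scale* is

$$s(r)=\frac{\min\{F(r),1-F(r)\}}{p(r)}$$

in the interior of the support, and $s(r)=0$ elsewhere. Set $\sigma=s(m)$. For $t>0$, the *information at resolution $t$* is

$$\mathcal I(t)=\mathbb E\,\zeta(e,t)^{-2},\qquad \zeta(r,t)=\begin{cases}\max\{s(r),t\},&t\le\sigma,\\ \sqrt{\sigma t},&t>\sigma.\end{cases}$$

The case $t>\sigma$ is a convention that is useful in Section 4.

**Lemma 2.**

1. *The function $s$ is nondecreasing to the left of $m$, nonincreasing to the right, and 2-Lipschitz on $\mathbb R$. In the interior of the support, $\bar s=F(1-F)/p$ is 1-Lipschitz and $s/2\le\bar s\le s$.*
2. *If $0<t\le\sigma$ and $0<u\le1$, then $\mathbb P(s(e)<ut)\le2u\,t^2\mathcal I(t)$.*
3. *The function $\mathcal I$ is continuous and nonincreasing, and $t^2\mathcal I(t)$ is strictly increasing. For $t>0$ and $\lambda\ge1$,*

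$$\mathcal I(t)\le4\lambda\,\mathcal I(\lambda t),\qquad \mathcal I(t)\le\frac4{\sigma t}. \tag{2.2}$$

**Remark 3 (scalar examples).** Let $t\le\sigma$.

1. Gaussian and Laplace densities have $\mathcal I(t)\asymp\sigma^{-2}$, so resolution plays no role.
2. The uniform density on $[-1,1]$ has $s(r)=(1-|r|)_+$ and $\mathcal I(t)=2/t-1$.
3. The standard exponential density has $s(r)=\min\{e^r-1,1\}$ for $r>0$, and $\mathcal I(t)\asymp1/t$.
4. The Vapnik density, proportional to $\exp[-(|r|-\epsilon)_+]$, has $s(r)=1+(\epsilon-|r|)_+$ and $\sigma=1+\epsilon$. Hence

$$\mathcal I(t)=\frac2{\sigma\max\{t,1\}}-\frac1{\sigma^2}.$$

## 3. Constructing the Equivalent Gaussian Model

We return to (1.2) and attach the index $i$ to the quantities of Definition 1. For a positive vector $t\in\mathbb R^n$, set

$$\Sigma(t)=\Big(\sum_i\mathcal I_i(t_i)a_ia_i^T\Big)^{-1},\qquad \Phi_i(t)=\big(a_i^T\Sigma(t)a_i\big)^{1/2}.$$

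Thus $\Sigma(t)$ is the error covariance for Gaussian noise with variances $1/\mathcal I_i(t_i)$. Call $t$ *admissible* if $t_i\ge\max\{\Phi_i(t),\sigma_i/(8n)\}$ for every $i$.

**Theorem 4.** *The map $\Phi$ has a unique positive fixed point $\tau$, and $\tau_i\le\sigma_i$. Let $\Sigma_*=\Sigma(\tau)$. The iterates*

$$t_i^0=\sigma_i,\qquad t_i^{k+1}=\max\{\Phi_i(t^k),\,\sigma_i/(8n)\} \tag{3.1}$$

*are admissible, and $\Sigma_*\preceq\Sigma(t^k)\preceq128\,\Sigma_*$ for $k\ge\log_2\log_2(2n)$.*

Our main result is that this Gaussian model describes the original one.

**Theorem 5 (minimum variance formula).** *For every model (1.2),*

$$\frac{\Sigma_*}{C\log2d}\preceq\Sigma_{\rm mv}\preceq C\,\Sigma_*.$$

Each half of the proof passes through a Gaussian model with independent random variances. The lower bound starts from an information inequality that needs no finite Fisher information.

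**Theorem 6 (information inequality).** *For every model (1.2),*

$$\Sigma_{\rm mv}\succeq\frac16\,\mathbb E\Big[\Big(\sum_i s_i(e_i)^{-2}a_ia_i^T\Big)^{-1}\Big].$$

The weights $s_i(e_i)^{-2}$ may have infinite mean, so Jensen's inequality gives nothing here. We control the large weights by projecting a test vector away from the corresponding rows.

For the upper bound we add noise, which creates curvature in the log-density, and apply the Brascamp–Lieb inequality. That curvature can still be tiny with high probability. The next lemma shows that it is nevertheless sufficient.

**Lemma 7 (curvature after smoothing).** *Let $e$ be a log-concave scalar, and let $\xi$ be independent of $e$ with density proportional to $\exp(-\sqrt{1+r^2})$. For $\theta>0$, let $\tilde p$ be the density of $\tilde e=e+\theta\xi$, and set $D=-(\log\tilde p)''(\tilde e)$. Then $0<D\le\theta^{-2}$, and:*

1. *If $\theta=4\sigma$, then $\mathbb E[1/D]\le C\sigma^2$.*
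2. *If $\theta\le\sigma$, $q>0$ and $g=1/(1+qD)$, then*

$$\frac{(\mathbb Eg)^2}{\mathbb E[Dg^2]}\le C\,\frac{1+q\,\mathbb Eg/\theta^2}{\mathcal I(\theta)}.$$

## 4. Estimation with PLQ Penalties

The conditional mean requires a $d$-dimensional integral. We now give a convex problem that performs almost as well. Its penalties have curvature comparable to $\zeta^{-2}$.

**Definition 8.** Given a scalar density and $\theta>0$, let $\bar\theta=\min\{\theta,\sqrt{\sigma\theta}\}$ and

$$\kappa_k=\max\{2^{-k}\sigma,\bar\theta\}^{-2},\qquad K_k=\{r:s(r)>2^{-k}\sigma\}.$$

The *penalty at resolution $\theta$* is

$$\rho(r;\theta)=\frac{\kappa_0}2(r-m)^2+\frac12\sum_{k\ge1}(\kappa_k-\kappa_{k-1})\,\mathrm{dist}(r,K_k)^2. \tag{4.1}$$

The sets $K_k$ are nested intervals. If $\theta\ge\sigma/(8n)$, the sum has at most $\lceil\log_2(8n)\rceil$ nonzero terms. Each consists of at most two squared hinges, and

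$$\tfrac\kappa2(r-a)_+^2=\sup_{u\ge0}\{u(r-a)-u^2/(2\kappa)\}.$$

So $\rho$ has the PLQ dual representation of ABP, with a diagonal positive definite matrix $M$.

For an admissible $t$, a scalar $\lambda\ge1$ and a vector $\beta\in\mathbb R^d$, define

$$\hat x=\arg\min_x\ \sum_{i=1}^n\rho_i(y_i-a_i^Tx;\lambda t_i)+\beta^Tx. \tag{4.2}$$

**Theorem 9 (near-optimal PLQ estimation).** *There is a unique $\beta$ for which $\hat x$ is unbiased. It does not depend on the data, and it is zero if all the densities are even. There is a universal $C_0$ such that, for this $\beta$ and every $\lambda\ge C_0\log2n$,*

$$\Sigma_{\rm plq}:=\mathbb E[(\hat x-x)(\hat x-x)^T]\preceq C\,\Sigma(\lambda t).$$

*In particular, take $t=t^k$ with $k=\lceil\log_2\log_2(2n)\rceil$, and $\lambda=C_0\log2n$. Then*

$$\Sigma_{\rm plq}\preceq C\log(2n)\,\Sigma_*\qquad\text{and}\qquad\Sigma_{\rm plq}\preceq C\log(2n)\log(2d)\,\Sigma_{\rm mv}.$$

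## 5. Simple Examples and Comparisons

### 5.1 Linear and MAP estimators

Take $n$ observations of a scalar with noise uniform on $[-1,1]$. The best linear unbiased estimate has variance $1/(3n)$, while the midrange has variance $2/((n+1)(n+2))$.

Next let $x_0=0$ and $x_k=x_{k-1}+w_k$ for $k\le N$, with the single measurement $z=x_N+v$. Let $w_1/2,w_2,\dots,w_N,v$ be standard Laplace. The MAP estimate minimizes $|w_1|/2+\sum_{k\ge2}|w_k|+|v|$ subject to $\sum_kw_k+v=z$, so it estimates $x_1$ by $z$. Its mean squared error for $x_1$ is $2N$. The estimate $0$ has mean squared error $8$.

### 5.2 Uniform noise

Suppose $|a_i|=1$, $A^TA=(n/d)I$, and the noise is uniform on $[-1,1]$. Then all $\tau_i$ equal the root $\tau\in(0,1]$ of $2\tau-\tau^2=d/n$, and $\Sigma_*=\tau^2I$. For every such frame,

$$\frac{d^3}{Cn^2\log2d}\le\mathrm{tr}\,\Sigma_{\rm mv}\le\frac{Cd^3}{n^2}.$$

Powell and Whitehouse (2016) obtained an upper bound of this order for uniformly random rows.

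### 5.3 Sharpness of Theorem 5

The upper bound is attained, up to a constant, by Gaussian noise.

For the lower bound, let $k\ge2$ and observe $x_j$ and $x_j+x_0$ for $j=1,\dots,k$, with noise uniform on $[-1,1]$. Here $d=k+1$. With equal weights, every row has leverage $(k+1)/(2k)$. Hence $2\tau_i-\tau_i^2=(k+1)/(2k)$, so $\mathcal I_i(\tau_i)\le7$ and $(\Sigma_*)_{00}\ge2/(7k)$.

The $k$ differences are observations of $x_0$ with triangular noise. The Hellinger affinity between this density and its shift by $t\in(0,4]$ is at most $1-t^2\log(8/t)/C$. The maximum likelihood estimate based on the differences has error at most $4$.

By concavity of the log-likelihood, an error of at least $t$ forces the likelihood at $x_0+t$ or $x_0-t$ to be at least that at $x_0$. Markov's inequality for the square root of the likelihood ratio gives

$$(\Sigma_{\rm mv})_{00}\le\int_0^44t\exp[-kt^2\log(8/t)/C]\,dt\le\frac C{k\log k}.$$

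This rate for triangular noise is classical (Woodroofe, 1972). It shows that the factor $\log2d$ is necessary.

## 6. Kalman Smoothing with Log-Concave Noise

Let $x_0$ be known and

$$x_k=G_kx_{k-1}+Q_k^{1/2}e_k^w,\qquad z_k=H_kx_k+R_k^{1/2}e_k^v,\qquad k=1,\dots,N.$$

Here $Q_k,R_k\succ0$, and all scalar noise components are independent and log-concave. Let $\nu$ be the sum of the state and measurement dimensions, so that $n=N\nu$. We assume no stability, observability or stationarity.

**Corollary 10.** *Count an evaluation of $\mathcal I_i$ as one operation. In $O(N\nu^3\log\log 8n)$ operations one can compute matrices $P_k$ such that, for every $k$,*

$$\frac{P_k}{C\log2n}\preceq\mathbb E\,\mathrm{Cov}(x_k\mid z_1,\dots,z_N)\preceq CP_k.$$

*The smoother (4.2) has error covariance at most $C\log(2n)P_k$ at time $k$. The interior point method of ABP applies to it, at a cost of $O(N\nu^3+N\nu\log2n)$ per iteration.*

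**Proof.** Each row of $A$ involves at most two consecutive states. Thus $\Sigma(t)^{-1}$ is block tridiagonal, and (3.1) needs only the diagonal and first off-diagonal blocks of $\Sigma(t)$. One forward and backward elimination computes them in $O(N\nu^3)$ operations. Take the $P_k$ to be the final diagonal blocks, and apply Theorems 4, 5 and 9.

The term $\beta^Tx$ can be absorbed by shifting the centers of the quadratic terms in (4.1). Section 4 of ABP requires a null space condition, which holds because $M\succ0$, and a strictly feasible point for the optimality system. To find one, give the dual variables of the hinges positive values. The unconstrained dual variables can then satisfy the dual equality constraints, because $A$ has rank $d$. The dual objective plus a logarithmic barrier therefore has a maximizer, and its optimality conditions supply the required point.

Eliminating the dual variables from a Newton system involves only diagonal matrices. What remains is a block tridiagonal system, as in Section 6 of ABP. ∎

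## 7. Conclusions

Every linear model with independent log-concave noise has a Gaussian counterpart that predicts its minimum error covariance in all directions, within a sharp logarithmic factor. The variances of that counterpart depend on the matrix as well as on the noise. They also determine PLQ penalties that are nearly optimal, which the negative log-densities need not be.

Several points remain open. We do not know whether the factor $\log2n$ in Theorem 9 is necessary, and we have not optimized the constants. For asymmetric noise, $\beta$ must be found in advance, for example by simulation, and we have not bounded the cost of doing so. Finally, the penalties (4.1) have quadratic tails, so we make no claim about outliers from outside the assumed model.

## 8. Appendix

### 8.1 Tools

**(T1) Weighted Poincaré inequality.** Let a density be positive on an interval containing $m$, and zero outside it. Let $S(r)$ be the mass beyond $r$, on the side away from $m$, divided by the density at $r$. Integration by parts and Cauchy–Schwarz give Hardy's inequality $\mathbb E(f-f(m))^2\le4\mathbb E[S^2f'^2]$. By tensorization of the variance, for Lipschitz $f$,

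$$\mathrm{Var}\,f(e)\le4\sum_i\mathbb E[s_i(e_i)^2(\partial_if)^2].$$

**(T2) Brascamp and Lieb (1976).** A density $e^{-W}$ on $\mathbb R^d$, with $W\in C^2$ and $\nabla^2W\succ0$, has covariance at most $\mathbb E[(\nabla^2W)^{-1}]$.

**(T3) Talagrand (1991), with the constants of Maurey (1991).** Let $\eta$ have independent coordinates with density $\frac12e^{-|r|}$, and let $B_1,B_2$ be the unit $\ell_1$ and $\ell_2$ balls. For a Borel set $\mathcal S$ and $L>0$,

$$\mathbb P(\eta\notin\mathcal S+6\sqrt L\,B_2+9L\,B_1)\le e^{-L}/\mathbb P(\eta\in\mathcal S).$$

**(T4) Matrix Chernoff bound (Tropp, 2012).** Let $J$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\varepsilon^2$, with $\mathbb EJ=I$. Then $\mathbb P(\lambda_{\min}(J)\le1/2)\le d\,e^{-1/(8\varepsilon^2)}$.

A linear change of coordinates in $x$ leaves $\Phi$ unchanged and transforms all covariance matrices by the same congruence. We use this to normalize one of them to $I$.

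### 8.2 Proof of Lemma 2

The function $\phi=p\circ F^{-1}$ is positive and concave on $(0,1)$, since $\phi'=(\log p)'\circ F^{-1}$ is nonincreasing. Hence, almost everywhere,

$$-\frac1{1-v}\le\frac{\phi'(v)}{\phi(v)}\le\frac1v. \tag{8.1}$$

**Part 1.** Put $v=F(r)$. For $r<m$, (8.1) gives $s'(r)=1-v\phi'/\phi\in[0,2]$. If the support has a finite left endpoint, then $s$ tends to zero there, because $s$ is monotone and $\int dr/s=\int dv/v$ diverges. The right side is symmetric. Similarly,

$$\bar s'(r)=1-2v-v(1-v)\phi'/\phi\in[-v,1-v].$$

The comparison of $\bar s$ with $s$ is immediate.

**Part 2.** Let $\alpha(t)=\mathbb P(s(e)<t,\ e<m)$. If $t\le\sigma$ and $\alpha(t)>0$, continuity and monotonicity give $\alpha(t)=t\,\phi(\alpha(t))$. By (8.1), $\phi(v')\le2\phi(v)$ for $v'\le v\le1/2$. Thus $\alpha(ut)\le2u\,\alpha(t)$. Adding the right tail,

$$\mathbb P(s<ut)\le2u\,\mathbb P(s<t)\le2u\,t^2\mathcal I(t).$$

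**Part 3.** Continuity and monotonicity of $\mathcal I$ are clear. The function $t^2\mathcal I(t)$ equals $\mathbb E\min\{t^2/s^2,1\}$ for $t\le\sigma$ and $t/\sigma$ afterwards. It is strictly increasing because $\mathbb P(s>t)>0$ for $t<\sigma$. For $t\le t'\le\sigma$, Part 2 gives

$$\mathcal I(t)-\mathcal I(t')=\int_t^{t'}2r^{-3}\,\mathbb P(s<r)\,dr\le4\mathcal I(t')\,(t'/t-1).$$

Hence $t\mathcal I(t)\le4t'\mathcal I(t')$. Since $t\mathcal I(t)=1/\sigma$ for $t\ge\sigma$, both inequalities in (2.2) follow. ∎

### 8.3 Proof of Theorem 4

By Lemma 2, $\Phi$ is continuous and order preserving. For $\lambda>1$ it satisfies, coordinatewise,

$$\Phi(\lambda t)\le2\sqrt\lambda\,\Phi(t),\qquad \Phi(\lambda t)<\lambda\Phi(t).$$

Also $\Phi(\sigma)\le\sigma$, because leverage scores are at most one. For small $\epsilon>0$ we have $\Phi(\epsilon\sigma)\ge\frac12\sqrt\epsilon\,\Phi(\sigma)\ge\epsilon\sigma$. Iterating $\Phi$ from $\sigma$ therefore gives a decreasing sequence with a positive limit $\tau$, which is a fixed point.

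If $\tau$ and $\tau'$ are fixed points with $\lambda=\max_i\tau_i'/\tau_i>1$, then $\tau'\le\Phi(\lambda\tau)<\lambda\tau$, a contradiction. This proves uniqueness.

The iterates (3.1) decrease and remain above $\tau$. So they are admissible, and $\Sigma(t^k)\succeq\Sigma_*$. Put

$$\omega_i=\mathcal I_i(\tau_i),\qquad \ell_i=\omega_i\tau_i^2. \tag{8.2}$$

Rows with $\tau_i<\sigma_i/(8n)$ have leverage $\ell_i\le4\tau_i/\sigma_i<1/(2n)$. Their total contribution to $\Sigma_*^{-1}$ is thus at most $\frac12\Sigma_*^{-1}$.

Every other row has $t_i^0\le8n\tau_i$, so (2.2) gives $\Sigma(t^0)\preceq64n\,\Sigma_*$. If $\Sigma(t^k)\preceq\gamma\Sigma_*$ with $\gamma\ge1$, these rows have $t_i^{k+1}\le\sqrt\gamma\,\tau_i$, and so $\Sigma(t^{k+1})\preceq8\sqrt\gamma\,\Sigma_*$. By induction, $\Sigma(t^k)\preceq64\,n^{2^{-k}}\Sigma_*$. ∎

### 8.4 Proof of Theorem 6

We use a Cramér–Rao argument with a vector field, in the manner of Bobrovsky et al. (1987).

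The variables $\eta_i=\log[F_i(e_i)/(1-F_i(e_i))]$ are independent and logistic, with density $e^{-W}$ where $0\le W''\le1/2$. Moreover $de_i/d\eta_i=\bar s_i(e_i)$. Fix $c\in\mathbb R^d$ and define

$$B=\mathrm{diag}(\bar s_i(e_i))^{-1}A,\qquad u=B(B^TB)^{-1}c,\qquad P=B(B^TB)^{-1}B^T.$$

Then $|u|^2=c^T(B^TB)^{-1}c$, which is bounded because $\bar s_i\le\sigma_i$. With $\mathbf 1_j$ the $j$th coordinate vector, differentiation gives

$$\partial_{\eta_j}u=\bar s_j'(e_j)\,u_j\,(2P-I)\mathbf 1_j.$$

Since $2P-I$ is orthogonal and $|\bar s_j'|\le1$, we have $\|\nabla_\eta u\|_F\le|u|$.

Let $Y=\sum_j[W'(\eta_j)u_j-\partial_{\eta_j}u_j]$. Two integrations by parts give

$$\mathbb EY^2=\mathbb E\sum_jW''(\eta_j)u_j^2+\mathbb E\sum_{i,j}\partial_{\eta_i}u_j\,\partial_{\eta_j}u_i\le\tfrac32\,\mathbb E|u|^2.$$

The identity holds for bounded Lipschitz fields by mollification.

Now let $f=c^TA^+e+g(\Pi e)$, with $g$ smooth and compactly supported. Then $A^T\nabla_ef=c$, so

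$$\mathbb E[fY]=\mathbb E\langle\nabla_\eta f,u\rangle=\mathbb E\langle\nabla_ef,A(B^TB)^{-1}c\rangle=\mathbb E|u|^2.$$

Cauchy–Schwarz yields $\mathbb Ef^2\ge\frac23\mathbb E|u|^2$. Such functions $g$ are dense in $L^2$ of the law of $\Pi e$, so $c^T\Sigma_{\rm mv}c\ge\frac23\mathbb E|u|^2$. Finally, use $\bar s_i\ge s_i/2$. ∎

### 8.5 Proof of the lower bound in Theorem 5

Normalize $\Sigma_*=I$. The vectors $b_i=a_i/\tau_i$ then have unit length. With $\ell_i$ as in (8.2),

$$\sum_i\ell_ib_ib_i^T=I,\qquad\sum_i\ell_i=d,\qquad\ell_i\le1.$$

Put $X_i=s_i(e_i)/\tau_i$ and $J=\sum_iX_i^{-2}b_ib_i^T$. By Theorem 6, it suffices to show that $\mathbb E\,c^TJ^{-1}c\ge1/(C\log2d)$ for every unit vector $c$. Definition 1 and Lemma 2 give

$$\mathbb E\max\{X_i,1\}^{-2}=\ell_i,\qquad\mathbb P(X_i<u)\le2\ell_iu\quad(u\le1).$$

**Step 1: Poisson domination.** Let $\mathcal N_i$ be independent Poisson processes on $(0,\infty)$ with rates $\ell_i$ and first points $U_i$. For $u\le1$,

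$$\mathbb P(U_i<u)\ge\ell_iu/2\ge\mathbb P(X_i<u/4).$$

A quantile coupling therefore gives independent copies $X_i^0$ of the $X_i$ with $4X_i^0\ge\min\{U_i,1\}$.

Independently of everything else, let $X_i'$ have the law of $X_i$ conditioned on $X_i\ge1/4$. This event has probability at least $1/2$, so $\mathbb E(X_i')^{-2}\le32\ell_i$. Realize $X_i$ as $X_i^0$ if $X_i^0<1/4$, and as $X_i'$ otherwise. Then

$$J\preceq16\sum_i\sum_{u\in\mathcal N_i\cap(0,1)}u^{-2}b_ib_i^T+J', \tag{8.3}$$

where $J'=\sum_i(X_i')^{-2}b_ib_i^T$ is independent of the Poisson processes and $\mathbb EJ'\preceq32I$.

**Step 2: a test vector.** Start from $c$ and let $u$ decrease from $1$ to $0$. At each point of $\mathcal N_i$, apply the projection $P_i=I-b_ib_i^T$. This is the randomized Kaczmarz iteration of Strohmer and Vershynin (2009), run in order of increasing weight. Call the result $h$.

We have $|h|\le1$. Also $\mathbb Eh=e^{-1}c$, since $\sum_i\ell_i(P_i-I)=-I$. Second moment matrices evolve with generator

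$$\sum_i\ell_i(P_iMP_i-M)=-2M+\mathcal T(M),\qquad\mathcal T(M)=\sum_i\ell_i(b_i^TMb_i)b_ib_i^T.$$

The map $\mathcal T$ preserves trace and positive semidefiniteness.

Let $h^{i,u}$ be the result when an extra point of $\mathcal N_i$ is inserted at $u$. Let $M$ be the second moment matrix just before that point. It does not depend on $i$, and $\mathrm{tr}M\le1$. Since $P_ib_i=0$,

$$\mathbb E(b_i^Th^{i,u})^2=b_i^T\mathcal T_u(P_iMP_i)b_i,\qquad\mathcal T_u=e^{-2u}(e^{u\mathcal T}-\mathrm{id}).$$

The map $\mathcal T_u$ preserves positive semidefiniteness and multiplies traces by $e^{-2u}(e^u-1)\le u$. Using $P_iMP_i\preceq2M+2(b_i^TMb_i)b_ib_i^T$, we obtain

$$\sum_i\ell_i\,\mathbb E(b_i^Th^{i,u})^2\le2\,\mathrm{tr}\,\mathcal T_u(M)+2u\sum_i\ell_ib_i^TMb_i\le4u. \tag{8.4}$$

**Step 3: conclusion.** Let $u_0=1/(10d)$. Set $\hat h=h$ if no process has a point in $(0,u_0]$, and $\hat h=0$ otherwise. Then $\mathbb E\,c^T\hat h\ge e^{-1}-1/10>1/4$.

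Mecke's formula expresses the expected sum over Poisson points as an integral against the intensity, with one point inserted. Together with (8.3) and (8.4), it gives

$$\mathbb E\,\hat h^TJ\hat h\le16\int_{u_0}^1\frac{4u}{u^2}\,du+32=64\log(10d)+32.$$

The claim follows from $(\mathbb E\,c^T\hat h)^2\le\mathbb E[c^TJ^{-1}c]\;\mathbb E[\hat h^TJ\hat h]$. ∎

### 8.6 Proof of Lemma 7

The density of $\theta\xi$ is $k\propto e^{-V}$, where $V(r)=\sqrt{1+r^2/\theta^2}$. Thus

$$|V'|\le1/\theta,\qquad0<V''\le\theta^{-2},\qquad|(\log V'')'|\le3/(2\theta).$$

The density $\tilde p=p*k$ is smooth, positive and log-concave. We also write $D$ for the function $-(\log\tilde p)''$. Differentiating under the integral gives

$$D(y)=\mathbb E[V''(y-e)\mid\tilde e=y]-\mathrm{Var}[V'(y-e)\mid\tilde e=y]\le\theta^{-2}. \tag{8.5}$$

Since $|(\log\tilde p)'|\le1/\theta$, we also have $\int_{\mathbb R}D\le2/\theta$.

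Regard $p'$ as a finite signed measure, and use $\tilde p'=p*k'=p'*k$ and $\tilde p''=p'*k'$. Antisymmetrizing, as in the composition formula of Karlin (1968), gives

$$\tilde p(y)^2D(y)=\iint_{u>v}k(y-u)\,k(y-v)\Big(\int_v^uV''(y-r)\,dr\Big)\chi(du,dv),$$

where $\chi(du,dv)=p(u)\,du\,p'(dv)-p'(du)\,p(v)\,dv$.

The measure $\chi$ is nonnegative on $\{u>v\}$. Inside the support this follows from log-concavity, and atoms of $p'$ at the endpoints contribute with a positive sign. It is nonzero there, since $\log\tilde p$ cannot be affine. Hence $D>0$. Adding the bounds on the logarithmic derivatives of the factors gives

$$|D'|\le6D/\theta. \tag{8.6}$$

**Part 1.** Let $\pi\propto p\,e^{-V(y-\cdot)}$ be the conditional density of $e$. To the right of $m$, the hazard rate of $p$ is at least $1/\sigma$. So, for $u\ge m$ in the interior of the support,

$$\frac{\int_u^\infty\pi}{\pi(u)}\le s(u)\,\mathbb E[\exp((e-u)/\theta)\mid e>u]\le\frac\sigma{1-\sigma/\theta}=\frac{4\sigma}3.$$

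The left tail is symmetric. By Hardy's inequality, the variance in (8.5) is at most

$$4(4\sigma/3)^2\,\mathbb E[(V'')^2\mid\tilde e=y]\le\tfrac49\,\mathbb E[V''\mid\tilde e=y].$$

Thus $D\ge\frac12\mathbb E[V''(\theta\xi)\mid\tilde e]$. Jensen's inequality gives

$$\mathbb E[1/D]\le2\theta^2\,\mathbb E(1+\xi^2)^{3/2}\le C\sigma^2.$$

**Part 2.** We first show that

$$\mathbb ED\ge\mathcal I(\theta)/C. \tag{8.7}$$

Let $\psi'=\zeta(\cdot,\theta)^{-2}$. By Lemma 2, $\zeta(e,\theta)$ and $\zeta(\tilde e,\theta)$ agree within a factor $1+2|\xi|$. Hence $\mathbb E\psi'(\tilde e)\ge\mathcal I(\theta)/C$. Applying (T1) to $(e,\xi)$ gives

$$\mathrm{Var}\,\psi(\tilde e)\le C\,\mathbb E[(s(e)^2+\theta^2)\psi'(\tilde e)^2]\le C\,\mathcal I(\theta).$$

Since $\mathbb ED$ is the Fisher information of $\tilde p$, integration by parts and Cauchy–Schwarz give $(\mathbb E\psi')^2\le\mathrm{Var}(\psi)\,\mathbb ED$. This proves (8.7).

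All remaining expectations are under $\tilde p$. Let $y_0$ be its mode. For bounded Lipschitz $f$ we claim

$$\mathbb E[D\,|f-f(y_0)|]\le\frac2\theta\,\mathbb E|f'|,\qquad\mathbb ED\cdot\mathbb E|f-f(y_0)|\le\frac2\theta\,\mathbb E|f'|. \tag{8.8}$$

For the first inequality, unimodality gives $\tilde p(y)|f(y)-f(y_0)|\le\mathbb E|f'|$. Multiply by $D(y)$ and integrate. For the second, log-concavity bounds the mass beyond $y$, on the side away from $y_0$, by $\tilde p(y)/\tilde p(y_0)$. Hence $\mathbb E|f-f(y_0)|\le\mathbb E|f'|/\tilde p(y_0)$, while $\mathbb ED\le2\tilde p(y_0)/\theta$.

Write $\bar g=\mathbb Eg$ and $B=\mathbb E[Dg^2]$. By (8.6), $\mathbb E|g'|\le6qB/\theta$.

If $g(y_0)\le\bar g/2$, the second inequality in (8.8), with $f=g$, gives $\bar g\,\mathbb ED\le24qB/\theta^2$.

Otherwise take $f=\min\{g,\bar g/2\}^2$. It satisfies $f\le g^2$, $f(y_0)=\bar g^2/4$ and $|f'|\le\bar g|g'|$. The first inequality in (8.8) gives $\bar g^2\,\mathbb ED/4\le B+12q\bar gB/\theta^2$.

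In both cases $\bar g^2\,\mathbb ED\le(4+48q\bar g/\theta^2)B$. Now apply (8.7). ∎

### 8.7 Proof of the upper bound in Theorem 5

Normalize $\Sigma_*=I$, and let $K\ge1$ be a constant to be chosen. Set

$$\theta_i=\begin{cases}K\tau_i,&K\tau_i\le\sigma_i,\\4\sigma_i,&K\tau_i>\sigma_i.\end{cases}$$

Form $\tilde e_i=e_i+\theta_i\xi_i$ and $D_i$ as in Lemma 7, with independent $\xi_i$. Given $\Pi\tilde e=v$, the vector $A^+\tilde e$ has density proportional to $h\mapsto\prod_i\tilde p_i(v_i+a_i^Th)$. By the law of total variance and (T2),

$$\begin{aligned}\Sigma_{\rm mv}&=\mathbb E\,\mathrm{Cov}(A^+\tilde e\mid\Pi\tilde e,\xi)\\&\preceq\mathbb E\,\mathrm{Cov}(A^+\tilde e\mid\Pi\tilde e)\preceq\mathbb E\Big[\Big(\sum_iD_ia_ia_i^T\Big)^{-1}\Big].\end{aligned} \tag{8.9}$$

The $D_i$ are independent. Fix $\alpha>0$ and put

$$R=\Big(\alpha I+\sum_iD_ia_ia_i^T\Big)^{-1},\qquad\bar R=\mathbb ER,\qquad\gamma=\|\bar R\|<\infty.$$

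Let $R_{-i}$ be the same inverse with term $i$ omitted. Set $q_i=a_i^TR_{-i}a_i$ and $g_i=1/(1+q_iD_i)$. The Sherman–Morrison formula gives $Ra_i=g_iR_{-i}a_i$.

Write $\mathbb E_i$ for expectation over $D_i$ alone. By Cauchy–Schwarz, for every $c$,

$$(c^T\bar Ra_i)^2=\big(\mathbb E[c^TR_{-i}a_i\,\mathbb E_ig_i]\big)^2\le\Psi_i\,\mathbb E[D_i(c^TRa_i)^2],\qquad\Psi_i=\mathbb E\frac{(\mathbb E_ig_i)^2}{\mathbb E_i[D_ig_i^2]}.$$

Since $\sum_iD_iRa_ia_i^TR\preceq R$, dividing by $\Psi_i$ and summing gives

$$\bar R\Big(\sum_i\Psi_i^{-1}a_ia_i^T\Big)\bar R\preceq\bar R. \tag{8.10}$$

Suppose $K\tau_i\le\sigma_i$. We have $\mathbb E[q_ig_i]=a_i^T\bar Ra_i\le\gamma\tau_i^2$. Part 2 of Lemma 7 and (2.2) give

$$\Psi_i\le C\,\frac{1+\gamma/K^2}{\mathcal I_i(K\tau_i)}\le\frac{4C(K+\gamma/K)}{\omega_i}.$$

Suppose instead $K\tau_i>\sigma_i$. Then $\omega_i\le4K/\sigma_i^2$ by (2.2). Cauchy–Schwarz and Part 1 of Lemma 7 give

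$$\Psi_i\le\mathbb E[1/D_i]\le C\sigma_i^2\le4CK/\omega_i.$$

Thus $\Psi_i\le C_1(K+\gamma/K)/\omega_i$ for all $i$, with a universal $C_1\ge1$ that does not depend on $K$. Since $\sum_i\omega_ia_ia_i^T=I$, inequality (8.10) implies

$$\gamma\le C_1(K+\gamma/K).$$

Choosing $K=2C_1$ gives $\gamma\le K^2$. Let $\alpha\downarrow0$ and use monotone convergence in (8.9). ∎

### 8.8 Proof of Theorem 9

Write $\theta_i=\lambda t_i$ and $\zeta_i(r)=\zeta_i(r,\theta_i)$. Definition 8 gives, almost everywhere,

$$\tfrac14\zeta_i(r)^{-2}\le\rho_i''(r)\le\zeta_i(r)^{-2}. \tag{8.11}$$

Call row $i$ *quadratic* if $\theta_i>\sigma_i$. In that case $\rho_i''=\zeta_i^{-2}=1/(\sigma_i\theta_i)$ is constant.

**Step 1: centering.** The error $\delta=\hat x-x$ and the residual $r=e-A\delta$ satisfy $\sum_i\rho_i'(r_i)a_i=\beta$. Subtracting two such equations gives

$$\Delta\delta=(A^TDA)^{-1}(A^TD\,\Delta e-\Delta\beta). \tag{8.12}$$

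Here $D$ is diagonal, and $D_i$ is the average of $\rho_i''$ between the two residuals, or a one-sided value if they coincide.

Hence $\delta$ is Lipschitz in $(e,\beta)$, and $\beta\mapsto-\delta$ is strongly monotone. Both properties hold uniformly in $e$ and locally uniformly in $\lambda$. It follows that $\mathbb E\delta=0$ has a unique solution $\beta$. This solution is continuous in $\lambda$, because the coefficients in (4.1) are. For even densities, symmetry gives $\beta=0$. From now on we use this $\beta$ for each $\lambda$.

**Step 2: normalization.** Let $\lambda\ge C_0\log2n$, and normalize $\Sigma(\lambda t)=I$. Admissibility and (2.2) give

$$|a_i|\le\varepsilon\theta_i,\qquad\varepsilon^2=4/\lambda.$$

Define

$$J=\sum_i\zeta_i(e_i)^{-2}a_ia_i^T,\qquad\Lambda=\lambda_{\min}(J),\qquad Z=\max_i|a_i^T\delta|/\theta_i.$$

Then $\mathbb EJ=I$. The terms of $J$ from nonquadratic rows have norm at most $\varepsilon^2$. The other terms are deterministic and can be split into pieces of that size. By (T4), $\mathbb P(\Lambda\ge1/2)\ge3/4$ when $C_0$ is large.

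Represent each $e_j$ as an increasing function of a standard Laplace variable $\eta_j$, so that $de_j/d\eta_j=s_j(e_j)$. In $\eta$-space, consider

$$\mathcal G_0=\{Z\le1/2,\ \Lambda\ge1/2\},\qquad\mathcal G=\{Z\le1,\ \Lambda\ge1/4\}.$$

**Step 3: derivatives.** By (8.12), along any segment in $\eta$-space the derivative of $c^T\delta$ is almost everywhere $\langle g,\dot\eta\rangle$, where

$$g_j=s_j(e_j)\,D_j\,a_j^T(A^TDA)^{-1}c$$

and $D_j$ satisfies the bounds (8.11) at $r_j$.

If $Z\le1$, then $\zeta_j(r_j)$ and $\zeta_j(e_j)$ agree within a factor $3$. So on $\mathcal G$,

$$A^TDA\succeq J/36\succeq I/144,\qquad s_j(e_j)^2D_j\le9,\qquad s_j(e_j)D_j\le9/\theta_j.$$

The last bound holds for quadratic rows because $D_j=1/(\sigma_j\theta_j)$ there. Therefore

$$|g|\le36|c|,\qquad\|g\|_\infty\le1296\,\varepsilon|c|\qquad\text{on }\mathcal G. \tag{8.13}$$

For a nonquadratic row, both $D_j$ and $\mathcal I_j(\theta_j)$ lie between $\sigma_j^{-2}$ and $(8n)^2\sigma_j^{-2}$. For a quadratic row, they are equal and at most $\sigma_j^{-2}$. Thus $A^TDA\succeq(8n)^{-2}I$ and $s_j(e_j)^2D_j\le(8n)^2$ always, and

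$$|g|^2\le(8n)^4|c|^2\qquad\text{everywhere}. \tag{8.14}$$

The derivative of $\Lambda$ along a segment is almost everywhere $v^T\dot Jv$, where $v$ is a unit eigenvector for $\Lambda$. This has the form $\langle\tilde g,\dot\eta\rangle$, with $\tilde g_j=0$ for quadratic rows and $|\tilde g_j|\le4\zeta_j(e_j)^{-2}(a_j^Tv)^2$ for the others. Where $\Lambda\le1$, this gives

$$\|\tilde g\|_\infty\le4\varepsilon^2,\qquad\|\tilde g\|_1\le4,\qquad|\tilde g|\le4\varepsilon. \tag{8.15}$$

Let $L=4\log(8n)$ and $\mathcal B=6\sqrt L\,B_2+9L\,B_1$. Consider a segment that starts in $\mathcal G_0$ and has displacement in $\mathcal B$. While it remains in $\mathcal G$, (8.13) and (8.15) show that $\min\{\Lambda,1\}$ and each $a_i^T\delta/\theta_i$ change by at most $C(\varepsilon\sqrt L+\varepsilon^2L)$. For large $C_0$ this is at most $1/32$. The segment therefore never leaves $\mathcal G$, and the bound holds along all of it.

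**Step 4: a self-improving estimate.** Let $\Gamma(\lambda)=\mathbb E\min\{Z,1\}$, and suppose that $\Gamma(\lambda)\le1/8$. Then $\mathbb P(Z\le1/2)\ge3/4$, so $\mathbb P(\mathcal G_0)\ge1/2$. Step 3 and (T3) give $\mathbb P(\mathcal G^c)\le2(8n)^{-4}$. Since $\mathbb E\delta=0$, (T1), (8.13) and (8.14) yield

$$\mathbb E(c^T\delta)^2\le4(1296+2)\,|c|^2. \tag{8.16}$$

Apply this with $c=a_i/\theta_i$, whose norm is at most $\varepsilon$. By Chebyshev's inequality, for large $C_0$ the set

$$\mathcal G_0\cap\{|a_i^T\delta|\le\theta_i/32\}$$

has probability at least $1/4$. Step 3 and (T3), applied to this set, give

$$\mathbb P(|a_i^T\delta|>\theta_i/16)\le4(8n)^{-4}.$$

Consequently $\Gamma(\lambda)\le1/16+4n(8n)^{-4}<1/8$.

**Step 5: continuation.** By Step 4, $\Gamma$ never takes the value $1/8$ on $[C_0\log2n,\infty)$. The variable $Z$ does not depend on the choice of coordinates, so Step 1 shows that $\Gamma$ is continuous.

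For $\lambda>8n$ all rows are quadratic, with weights proportional to $1/(\sigma_it_i)$. The estimator is then independent of $\lambda$, so $\Gamma(\lambda)\to0$ as $\lambda\to\infty$.

Hence $\Gamma<1/8$ on the whole interval, and (8.16) holds there. This is the bound $\Sigma_{\rm plq}\preceq C\Sigma(\lambda t)$. The remaining assertions follow from $\Sigma(\lambda t)\preceq4\lambda\Sigma(t)$ and Theorems 4 and 5. ∎
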